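# Classes, Examples per Class, and Interclass Generalization in a Hidden Subspace Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise classifier decides whether two examples belong to the same class, often for classes that never occurred in training. We ask how many classes and how many examples per class are needed to learn such a classifier. In our model the classes come from an arbitrary fixed population with sub-Gaussian tails. They differ in an unknown subspace of fixed dimension, all other directions of $\mathbb R^d$ carry standard Gaussian noise, and $d\to\infty$. For every list of class sizes, each at least two, we give an explicit criterion under which a polynomial time algorithm reaches a prescribed equal error rate up to any fixed tolerance. If the criterion fails by a sufficiently large polylogarithmic factor, then reaching this rate is impossible or solves a testing problem on which all polynomials of low degree fail. In this sense, training with two examples per class costs at most the square of the optimal number of examples, and one additional example per class can lower the number of classes from $d^k$ to $d^{k/2}$. Without a limit on the running time, about $d$ examples suffice even with two examples per class.

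**Keywords.** Pairwise Classification, Interclass Generalization, Examples per Class, Multi-Index Models, Low-Degree Polynomials

**Mathematics Subject Classification 2020:** 68Q32, 62H30, 68Q17, 60B20

# 1 Introduction

In face verification, a classifier is trained on images of some persons and applied to pairs of images of other persons. Brunner et al. [2011] call this the *interclass task*. They point out that a poor result may be caused by too few classes or by too small an *example per class ratio* (EPCR), and they propose a heuristic to separate these causes. In their experiments the EPCR hardly matters for one synthetic task and clearly matters for another. This raises the question of what a class with $m$ examples is worth. It contains $m$ examples, but about $m^2/2$ positive pairs, and it might contain useful information that no pair reveals.

We answer this question for classes that differ in a hidden subspace and are surrounded by Gaussian noise. The learner has to find the subspace piece by piece. Once a part $S$ is known, a class with $m\ge2$ examples contributes the weight

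$$w_S(m)=\min\left\{1,\ \frac md,\ \max\left\{\frac{m}{d^{\kappa_m(S)/2}},\ \frac{m^2}{d^{k(S)}}\right\}\right\} \tag{1}$$

towards the next piece. The exponents $k(S)$ and $\kappa_m(S)$ depend only on the population of classes, on $S$, and on $m$. Up to logarithmic factors, a polynomial time algorithm finds the next piece when the weights of the training classes add up to one. Below this threshold, improving on $S$ is impossible or requires a test that outperforms all polynomials of low degree. The latter is a common form of evidence for hardness [Hopkins, 2018, Kunisky et al., 2019]. It is not a lower bound for all efficient algorithms.

The two entries of the maximum in (1) correspond to two mechanisms. The quadratic entry comes from comparing all pairs within a class. The linear entry comes from using the known coordinates of several examples as a substitute for the missing class label. We show that the second mechanism can start at any prescribed class size. We also show that the whole maximum disappears from (1) if the running time is unrestricted.

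The closest earlier results concern *labeled* examples. For Gaussian single-index and multi-index models, the efficient sample complexity is governed by the generative exponent [Damian et al., 2024] and the generative leap [Damian et al., 2025], see also Abbe et al. [2023] and Latourelle-Vigeant and Misiakiewicz [2026]. An exponent $k$ leads there to about $\max\{d,d^{k/2}\}$ examples. Similar thresholds are known for unlabeled examples with a non-Gaussian direction [Diakonikolas et al., 2017, Dudeja and Hsu, 2024]. From this literature we take the use of conditional Hermite moments and the stepwise growth of a subspace. Its observations are independent and identically distributed, whereas ours come in unnamed groups of arbitrary sizes. Such groups were used for metric learning by Bar-Hillel et al. [2005] and for mixed linear regression by Kong et al. [2020]. Vogel et al. [2018] give statistical guarantees for pairwise classifiers when the classes are fixed. To our knowledge, the weight (1), the matching bounds for general class sizes, and the description of all possible sequences $\kappa_m$ are new.

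Section 2 introduces the model and the exponents. Section 3 treats learners without a time limit. The polynomial time algorithm is developed in Section 4, and the lower bound is proved in Section 5. Section 6 derives the consequences for the choice of the EPCR.

# 2 Pairwise Classification with a Hidden Subspace

Let $r\ge1$ be fixed. A *class* is a probability measure $\theta$ on $\mathbb R^r$, and a *population* $\Pi$ is a probability distribution on classes. Our only assumption on $\Pi$ is that, for $\theta\sim\Pi$ and $z\sim\theta$,

$$\mathbb E\exp(c|z|^2)<\infty\quad\text{for some }c>0. \tag{2}$$

Let $U\in\mathbb R^{d\times r}$ be an unknown matrix with orthonormal columns. An *example* of the class $\theta$ is

$$x=Uz+(I-UU^\top)g,\qquad z\sim\theta,\quad g\sim\mathcal N(0,I_d),$$

with independent $z$ and $g$. The training set consists of $N$ independent classes from $\Pi$. Given these classes, class $i$ provides $m_i\ge2$ independent examples. The sizes $m_i$ are deterministic. We write $n:=\sum_i m_i$ and $N(m):=\#\{i: m_i\ge m\}$. The learner sees the examples and their grouping into classes, and nothing else.

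A *positive pair* consists of two examples of one new class. A *negative pair* consists of one example from each of two independent new classes. A *classifier* is a measurable function $\varphi:\mathbb R^d\times\mathbb R^d\to[0,1]$, read as the probability of answering "same class". Its false match rate FMR is the mean of $\varphi$ on negative pairs, and its false non match rate FNMR is the mean of $1-\varphi$ on positive pairs. We put

$$\operatorname{err}(\varphi):=\max\{\mathrm{FMR},\mathrm{FNMR}\}.$$

For a subspace $S\subseteq\mathbb R^r$ with orthogonal projection $P_S$, let $\operatorname{EER}(S)$ be the infimum of $\operatorname{err}$ over all classifiers that see each example only through $P_Sz=P_SU^\top x$. This equal error rate does not depend on $d$ or $U$. We have $\operatorname{EER}(\{0\})=1/2$. Averaging a classifier over the noise shows that $\operatorname{EER}^*:=\operatorname{EER}(\mathbb R^r)$ is the infimum over all classifiers.

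Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Limits refer to $d\to\infty$, where $U$ and the class sizes may vary with $d$. Constants $C$ may depend on $\Pi$ and other fixed parameters, but not on $d$, $U$, or the class sizes. By (2), $\|\,|z|\,\|_q\le C\sqrt q$ for $q\ge1$.

For a Euclidean space $Y$ and a standard Gaussian vector $g$ in $Y$, the Hermite tensors are

$$H_j^Y(y):=(j!)^{-1/2}\,\mathbb E\,(y+\mathrm ig)^{\otimes j},\qquad\text{so that}\qquad |H^Y_j(y)|\le\mathbb E(|y|+|g|)^j. \tag{3}$$

The entries of $H_0^Y,\dots,H_j^Y$ span the polynomials of degree at most $j$. For symmetric tensors $A$ and $B$,

$$\mathbb E\langle A,H_j^Y(g)\rangle\langle B,H_l^Y(g)\rangle=\begin{cases}\langle A,B\rangle&\text{if }j=l,\\0&\text{otherwise.}\end{cases} \tag{4}$$

For an orthogonal sum $Y=Y_1\oplus Y_2$, the binomial theorem gives

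$$H_j^Y(y_1+y_2)=\sum_{l=0}^j\binom jl^{1/2}\operatorname{Sym}\bigl(H_l^{Y_1}(y_1)\otimes H_{j-l}^{Y_2}(y_2)\bigr), \tag{5}$$

where Sym denotes symmetrization. If $y_2$ is standard Gaussian in $Y_2$, the mean of (5) is $H_j^{Y_1}(y_1)$.

Now let $h_j^S(z):=H_j^{S^\perp}(z-P_Sz)$, and let $z_1,z_2,\dots$ be drawn from one random class $\theta$. We define

$$k(S):=\min\bigl\{j\ge1:\ \mathbb E[h_j^S(z_1)\mid\theta,P_Sz_1]\ne0\bigr\},$$

$$\kappa_m(S):=\min\bigl\{j\ge1:\ \mathbb E[h_j^S(z_1)\mid P_Sz_1,\dots,P_Sz_m]\ne0\bigr\}.$$

Here "$\ne0$" means nonzero with positive probability, and $\min\emptyset=\infty$. Both numbers give the lowest order at which the unknown coordinates have a non-Gaussian conditional moment. For $k(S)$ the class itself is revealed. For $\kappa_m(S)$ only the known coordinates of $m$ of its examples are revealed.

If $k(S)<\infty$, we define $w_S$ by (1), with $d^{-\infty}=0$, and put

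$$\Gamma_S:=\sum_{i=1}^Nw_S(m_i).$$

**Lemma 1.** *(a) We have $k(S)\le\kappa_{m+1}(S)\le\kappa_m(S)$. In particular, $w_S$ is nondecreasing.*

*(b) If $\operatorname{EER}(S)>\operatorname{EER}^*$, then $k(S)<\infty$.*

*(c) For every nondecreasing function $w\ge0$ there is $m\in\{m_1,\dots,m_N\}$ with*

$$N(m)\,w(m)\ge\frac{\sum_iw(m_i)}{1+\log n}.$$

*Proof.* Given $\theta$, the $z_a$ are independent. So the conditional mean in the definition of $k(S)$ is unchanged if we also condition on $P_Sz_2,\dots,P_Sz_{m+1}$. The tower property gives (a).

Suppose that $k(S)=\infty$. Given $\theta$ and $P_Sz$, the vector $z-P_Sz$ then has all moments of the standard Gaussian law on $S^\perp$, and hence has this law. Averaging a classifier over these coordinates preserves both error rates. Thus $\operatorname{EER}(S)=\operatorname{EER}^*$, which proves (b).

For (c), order the sizes decreasingly. Then $i\le N(m_i)$, so $w(m_i)\le i^{-1}\max_lN(m_l)w(m_l)$. Summation over $i$ completes the proof. □

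Once a subspace is known approximately, a finite list of classifiers is sufficient. For integers $1\le s\le L$, consider the $L$-Lipschitz functions $\mathbb R^s\times\mathbb R^s\to[0,1]$ that vanish outside the ball of radius $L$. Fix a finite set $\mathcal F_{L,s}$ of continuous piecewise linear functions with values in $[0,1]$ that approximates each of them uniformly within $1/L$. For $V\in\mathbb R^{d\times s}$ we write $f_V(u,v):=f(V^\top u,V^\top v)$.

**Lemma 2.** *Let $S$ have dimension $s\ge1$ and let $\varepsilon>0$. There are $L_0$ and $\delta>0$, independent of $d$ and $U$, with the following property. If $L\ge L_0$ and $V\in\mathbb R^{d\times s}$ has orthonormal columns with $\|VV^\top-UP_SU^\top\|\le\delta$, then $\operatorname{err}(f_V)\le\operatorname{EER}(S)+\varepsilon$ for some $f\in\mathcal F_{L,s}$.*

*Proof.* Let the columns of $B$ be an orthonormal basis of $S$. Compactly supported Lipschitz functions are dense in $L^1$ of every finite Borel measure on $\mathbb R^{2s}$. Hence there is such a function $f^0$, with values in $[0,1]$, for which $\operatorname{err}(f^0_{UB})\le\operatorname{EER}(S)+\varepsilon/3$.

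Aligning principal vectors gives an orthogonal matrix $O$ with $|VO-UB|\le|VV^\top-UP_SU^\top|\le\sqrt{2s}\,\delta$. Since $\|\mathbb Exx^\top\|\le C$, we obtain $\mathbb E|(VO-UB)^\top x|\le C\delta$. Thus $\operatorname{err}(f^0_{VO})\le\operatorname{EER}(S)+2\varepsilon/3$ for small $\delta$. For large $L$, the function $f^0(O^\top\cdot\,,O^\top\cdot)$ is within $\varepsilon/3$ of a member of $\mathcal F_{L,s}$. □

# 3 Learning without a Time Limit

We first determine the information content of a training set. It is described by

$$\Gamma_{\mathrm{stat}}:=\sum_{i=1}^N\min\{1,m_i/d\}.$$

If no class has more than $d$ examples, then $\Gamma_{\mathrm{stat}}=n/d$, whatever the EPCR is.

**Theorem 3.** *(a) If $\Gamma_{\mathrm{stat}}/\log n\to\infty$, then for every $\varepsilon>0$ some learner attains $\operatorname{err}\le\operatorname{EER}^*+\varepsilon$ with probability $1-o(1)$, uniformly in $U$.*

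*(b) If $\Gamma_{\mathrm{stat}}\to0$ and $U$ is uniformly distributed, then every learner has $\mathbb E\operatorname{err}\ge1/2-o(1)$.*

*Proof.* (a) By Lemma 1(c) we can select $N'$ classes and $m\ge2$ examples of each so that $N'\to\infty$ and $N'm/d\to\infty$. Apply Lemma 2 to $\mathbb R^r$ and $\varepsilon/2$. Let $V$ range over a $\delta/2$-net of the $d\times r$ matrices with orthonormal columns, and let $f$ range over $\mathcal F_{L,r}$. This gives $e^{O(d)}$ classifiers $f_V$, one of which has error at most $\operatorname{EER}^*+\varepsilon/2$.

Estimate the FNMR from $\lfloor m/2\rfloor$ disjoint pairs in each class. To estimate the FMR, arrange the classes in disjoint couples and form $m$ disjoint negative pairs in each couple. Given the classes, each estimate is an average of at least $N'm/3$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, all estimates are within $o(1)$ of their conditional means with probability $1-o(1)$.

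Given $z$, the vector $V^\top x$ has the law $\mathcal N(Rz,I-RR^\top)$ with $R=V^\top U$. So each conditional mean is an average, over independent classes or couples, of a bounded function that depends continuously on $R$. The matrix $R$ lies in a compact set that does not depend on $d$. By the uniform law of large numbers [Jennrich, 1969], the conditional means converge uniformly to the true error rates. The classifier with the smallest estimated error therefore has the required property.

(b) The assumption implies $n/d\to0$. Let the columns of $X\in\mathbb R^{d\times(n+2)}$ be the training examples, followed by a test pair. It suffices to show that the laws of $X$ for a positive and for a negative test pair have total variation distance $o(1)$, because then $\mathbb E(\mathrm{FMR}+\mathrm{FNMR})\ge1-o(1)$.

Both laws are invariant under orthogonal maps of $\mathbb R^d$. Hence we may compare the laws of $X^\top X=Z^\top Z+G^\top G$ instead. Here $Z$ contains the hidden vectors, and $G$ is an independent standard Gaussian matrix with $d-r$ rows. Write $Z=(Z_0,z)$ and $G=(G_0,g)$. The law of $Z_0$ is the same in both cases. So it is enough to show that replacing $z$ by $0$ changes the law of $X^\top X$ by $o(1)$.

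Condition on $Z$ and $G_0$, and put

$$\Sigma:=(G_0^\top G_0)^{1/2},\qquad a:=\Sigma^{-1}Z_0^\top z,\qquad\eta:=\Sigma^{-1}G_0^\top g,\qquad\chi:=|g|^2-|\eta|^2.$$

Then $\eta$ is standard Gaussian, and $\chi$ is an independent chi-square variable with $d-r-n-1$ degrees of freedom. The last column of $X^\top X$ is the image of

$$\bigl(\eta+a,\ \chi+|z|^2-2\langle\eta,a\rangle-|a|^2\bigr)$$

under the map $(\eta',\chi')\mapsto(\Sigma\eta',|\eta'|^2+\chi')$. For $z=0$ it is the image of $(\eta,\chi)$. The density of $\chi$ is unimodal and at most $C/\sqrt d$. So the conditional distance is at most

$$|a|+C\bigl(|z|^2+|a|+|a|^2\bigr)/\sqrt d.$$

The smallest singular value of $G_0$ is at least $\sqrt d/2$ with probability $1-o(1)$, and $\mathbb E|Z_0||z|\le C\sqrt n$. Hence $a\to0$ in probability. The conditional distance tends to zero in probability and is at most one, so its mean tends to zero. □

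# 4 Learning in Polynomial Time

Subsection 4.1 describes two ways to enlarge a known subspace. Each is based on a positive semidefinite matrix, and Subsection 4.2 shows how accurately this matrix can be estimated. Subsection 4.3 combines the steps into an algorithm that does not know the population.

## 4.1 Two Ways to Enlarge a Subspace

Let $k(S)<\infty$. For positive integers $j,b,\nu$ and $b$ draws from one class, consider

$$G^\circ:=h_j^S(z_1)\otimes(1,P_Sz_1,\dots,P_Sz_b)^{\otimes\nu},\qquad G^\circ_\theta:=\mathbb E[G^\circ\mid\theta].$$

We regard tensors as matrices whose row index is the first tensor index. The subspace $S$ has the following *moves*.

- The *pair move* has $j=k(S)$, $b=1$, and the matrix $M^\circ:=\mathbb E[G_\theta^\circ G_\theta^{\circ\top}]$.
- Each finite value $j$ of the sequence $\kappa_2(S),\kappa_3(S),\dots$ gives a *block move*. Here $b$ is the least $m\ge2$ with $\kappa_m(S)=j$, and $M^\circ:=(\mathbb EG^\circ)(\mathbb EG^\circ)^\top$.

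By Lemma 1(a), there are finitely many moves.

**Lemma 4.** *For every move there is $\nu$ with $M^\circ\ne0$.*

*Proof.* We use a standard fact. If a random vector $a$ has an exponential moment and $h\in L^2$ is orthogonal to all polynomials in $a$, then $\mathbb E[h\mid a]=0$. Indeed, $\xi\mapsto\mathbb E[he^{\mathrm i\langle\xi,a\rangle}]$ is real analytic and all its derivatives vanish at zero.

The entries of $(1,a)^{\otimes\nu}$ are the monomials in $a$ of degree at most $\nu$. Suppose that $M^\circ=0$ for all $\nu$. For the pair move, $h_j^S(z)$ is then orthogonal in $L^2(\theta)$ to all polynomials in $P_Sz$, for almost every $\theta$. By (2), almost every $\theta$ has an exponential moment, which contradicts the definition of $k(S)$. For a block move, apply the fact to $a=(P_Sz_1,\dots,P_Sz_b)$. This vector has an exponential moment by (2) and Hölder's inequality, and we obtain a contradiction to $\kappa_b(S)=j$. □

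We fix such a $\nu$ for each move. The range of $M^\circ$ lies in $S^\perp$. Hence the *successor*

$$S':=\operatorname{range}(P_S+M^\circ)$$

strictly contains $S$. Let $\mathcal S$ be the family of all subspaces that can be reached from $\{0\}$ by moves, including $\{0\}$ itself. A sequence of moves has length at most $r$. Therefore $\mathcal S$ is finite, and it depends only on $\Pi$.

## 4.2 Estimating the Matrix of a Move

Fix a move. For an orthogonal projection $P$ of $\mathbb R^d$ and $b$ examples of one class, define

$$G(P):=H_j^{\ker P}(x_1-Px_1)\otimes(1,Px_1,\dots,Px_b)^{\otimes\nu},\qquad G_\theta(P):=\mathbb E[G(P)\mid\theta].$$

Let $M(P)$ be formed from $G(P)$ as $M^\circ$ is formed from $G^\circ$. If $P$ has rank at most $r$, then the $d$ rows of $G(P)$ lie in a fixed space of dimension

$$p\le(1+br)^\nu d^{\,j-1}. \tag{6}$$

For fixed $P$ we may thus treat $G(P)$ as a $d\times p$ matrix.

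**Lemma 5.** *Let $P$ and $P'$ be orthogonal projections of rank at most $r$.*

*(a) $M(UP_SU^\top)=UM^\circ U^\top$.*

*(b) $\mathbb E|G_\theta(P)|^4\le C$ and $\|M(P)-M(P')\|\le C\|P-P'\|$.*

*(c) For each $q\ge2$ there is a function $K(\theta)$ with $\|K\|_q\le(Cq)^C$ such that, for all $B$,*

$$\mathbb E\bigl[|\langle B,G(P)\rangle|^q\bigm|\theta\bigr]^{1/q}\le K(\theta)|B|.$$

*Proof.* Let $Y$ be a subspace of dimension at most $3r$ that contains the ranges of $U$, $P$ and $P'$. Write $x_a=x_a'+x_a''$ with $x_a'\in Y$ and $x_a''\in Y^\perp$. The $x_a''$ are standard Gaussian and independent of $\theta,x_1',\dots,x_b'$. By (5),

$$G(P)=\sum_{l=0}^j\binom jl^{1/2}\operatorname{Sym}\bigl(T_l\otimes H_{j-l}^{Y^\perp}(x_1'')\bigr)\otimes F, \tag{7}$$

where $T_l:=(I-P)^{\otimes l}H_l^Y(x_1')$ and $F:=(1,Px_1',\dots,Px_b')^{\otimes\nu}$. Since the dimension of $Y$ is bounded, (2) and (3) give

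$$|T_l||F|\le R:=C\bigl(1+|x_1'|+\dots+|x_b'|\bigr)^{j+\nu},\qquad\|R\|_q\le(Cq)^C.$$

Averaging (7) yields $G_\theta(P)=\mathbb E[T_j\otimes F\mid\theta]$. For $P=P'=UP_SU^\top$ and $Y=\operatorname{range}U$, this proves (a). It also gives $|G_\theta(P)|\le\mathbb E[R\mid\theta]$. Replacing $P$ by $P'$ in one tensor factor at a time changes $T_j\otimes F$ by at most $CR\|P-P'\|$. Part (b) follows by the Cauchy–Schwarz inequality.

For (c), condition on $\theta$ and the $x_a'$. Then $\langle B,G(P)\rangle$ is a polynomial of degree at most $j$ in $x_1''$. By (4) and (7), its $L^2$ norm is at most $CR|B|$. By Gaussian hypercontractivity [Janson, 1997, Chapter 5], its $L^q$ norm is at most $(q-1)^{j/2}$ times its $L^2$ norm. So we can take $K(\theta):=Cq^{j/2}\,\mathbb E[R^q\mid\theta]^{1/q}$. □

Both kinds of moves are covered by the next lemma. Its proof uses the following inequality of Tropp [2016]. If $Z=\sum_iZ_i$ is a sum of independent centered $d_1\times d_2$ matrices, then

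$$\mathbb E\|Z\|^2\le C\log^2(d_1+d_2)\Bigl(\|\mathbb EZZ^\top\|+\|\mathbb EZ^\top Z\|+\mathbb E\max_i\|Z_i\|^2\Bigr) \tag{8}$$

with an absolute constant $C$.

**Lemma 6.** *Let $d\le J\ell$ and $q\ge2+\log(dpJ\ell)$. For $i\le J$ and $a\le\ell$, let $\xi_{ia},\xi'_{ia}$ be independent centered $d\times p$ matrices, each of which satisfies $\|\langle B,\cdot\rangle\|_q\le K|B|$ for all $B$. Let $\xi_i,\xi_i'$ be their averages over $a$. Let $A_i,A_i'$ be deterministic with $|A_i|,|A_i'|\le K$. Then*

$$\mathbb E\Bigl\|\frac1J\sum_{i=1}^J\bigl[(A_i+\xi_i)(A_i'+\xi_i')^\top-A_iA_i'^\top\bigr]\Bigr\|\le Cq^2K^2\Bigl(\frac d{J\ell}+\frac{dp}{J\ell^2}\Bigr)^{1/2}.$$

*Proof.* Let $\xi$ be one of the $\xi_{ia},\xi'_{ia}$, let $B$ be deterministic, and let $u,v$ be unit vectors. Applying the assumption entry by entry, together with Minkowski's inequality, gives

$$\mathbb E|B\xi^\top u|^2\le K^2|B|^2,\qquad\mathbb E|\xi B^\top v|^2\le K^2d\,|B^\top v|^2,$$

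$$\bigl\||\xi B^\top|\bigr\|_q^2\le K^2d\,|B|^2,\qquad\bigl\||\xi|\bigr\|_q^2\le K^2dp.$$

By the choice of $q$, the maximum of at most $J\ell$ nonnegative variables has $L^2$ norm at most $3$ times their largest $L^q$ norm. Hence (8) yields, for deterministic $d\times p$ matrices $B_i$,

$$\mathbb E\Bigl\|\sum_i\xi_iB_i^\top\Bigr\|^2\le Cq^2K^2\Bigl(\frac1\ell\sum_i|B_i|^2+\frac d\ell\Bigl\|\sum_iB_iB_i^\top\Bigr\|+\frac d{\ell^2}\max_i|B_i|^2\Bigr). \tag{9}$$

For $B_i=A_i'$ the right side is at most $Cq^2K^4Jd/\ell$. The same bound holds for $\sum_iA_i\xi_i'^\top$ after transposition.

For the remaining sum we condition on the $\xi_i'$ and use (9) with $B_i=\xi_i'$. Three estimates are needed. First, $\mathbb E\sum_i|\xi_i'|^2\le K^2Jdp/\ell$.

Second, symmetrization and Khintchine's inequality show that each entry of $\xi_i'$ has $L^q$ norm at most $2K\sqrt{q/\ell}$. Thus $\mathbb E\max_i|\xi_i'|^2\le CqK^2dp/\ell$.

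Third, the $d\times Jp$ matrix $\Xi:=(\xi_1',\dots,\xi_J')$ is a sum of $J\ell$ independent terms with $\|\mathbb E\Xi\Xi^\top\|\le K^2Jp/\ell$ and $\|\mathbb E\Xi^\top\Xi\|\le K^2d/\ell$. By (8),

$$\mathbb E\Bigl\|\sum_i\xi_i'\xi_i'^\top\Bigr\|=\mathbb E\|\Xi\|^2\le Cq^2K^2\Bigl(\frac{Jp+d}\ell+\frac{dp}{\ell^2}\Bigr).$$

Inserting these estimates into (9), we obtain

$$\mathbb E\Bigl\|\frac1J\sum_i\xi_i\xi_i'^\top\Bigr\|^2\le Cq^4K^4\Bigl(\frac{dp}{J\ell^2}+\Bigl(\frac d{J\ell}\Bigr)^2+\frac d{J\ell}\cdot\frac{dp}{J\ell^2}\Bigr).$$

The claim follows from $d\le J\ell$. □

Suppose that $N'\ge2$ classes with $m\ge\max\{2,b\}$ examples each are available. We estimate $M(P)$ as follows.

- For a pair move, average $G(P)$ over two disjoint sets of $\lfloor m/2\rfloor$ examples of class $i$. Call the averages $\bar G_i,\bar G_i'$ and put $\hat M:=\frac1{N'}\sum_i\bar G_i\bar G_i'^\top$.
- For a block move, cut each class into $\lfloor m/b\rfloor$ disjoint blocks of $b$ examples. Take two disjoint sets of $\lfloor N'/2\rfloor$ classes and average $G(P)$ over all blocks in each set. Call the averages $\bar G,\bar G'$ and put $\hat M:=\bar G\bar G'^\top$.

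Flattening a tensor in this way goes back to Montanari and Richard [2014]. Products of two averages within a group are used by Kong et al. [2020].

**Lemma 7.** *Let $k(S)<\infty$. There is a constant $C_1$ such that, for every $m\ge2$, some move of $S$ with $b\le m$ has the following property. If $N'w_S(m)\ge C_1$ and $P$ is a deterministic orthogonal projection of rank at most $r$, then*

$$\mathbb E\|\hat M-M(P)\|\le\frac{C_1\log^{C_1}(N'm)}{\sqrt{N'w_S(m)}}.$$

*Proof.* Write $w=w_S(m)$. If the maximum in (1) is attained by its second entry, take the pair move and put $J=N'$, $\ell=\lfloor m/2\rfloor$. Otherwise take the block move with $j=\kappa_m(S)$ and put $J=1$, $\ell=\lfloor N'/2\rfloor\lfloor m/b\rfloor$.

In both cases $J\ell\ge N'm/(6b)\ge dN'w/(6b)$. Hence $d/(J\ell)\le C/(N'w)$, and $d\le J\ell$ if $C_1$ is large. By (6), the quantity $dp/(J\ell^2)$ is at most $Cd^{k(S)}/(N'm^2)$ in the first case and at most $Cd^{\kappa_m(S)}/(N'm)^2$ in the second. Both bounds are at most $C/(N'w)$.

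Let $q=C\log(N'm)$ with $C$ large enough for Lemma 6, and condition on the classes $\theta_i$. The matrices $G(P)-G_{\theta_i}(P)$ of different examples, or of different blocks, are independent and centered. By Lemma 5(c), Lemma 6 applies with $K=2\max_iK(\theta_i)$, where $A_i,A_i'$ are the conditional means of the averages. Moreover, $\mathbb E\max_iK(\theta_i)^2\le(N')^{2/q}(Cq)^C\le(Cq)^C$. This gives the claimed bound for the distance between $\hat M$ and its conditional mean.

The conditional mean is either an average of $N'$ independent copies of $G_\theta(P)G_\theta(P)^\top$ or a product of two averages of independent copies of $G_\theta(P)$. By Lemma 5(b), its expected distance from $M(P)$ is at most $C/\sqrt{N'}\le C/\sqrt{N'w}$. □

## 4.3 The Algorithm

The algorithm $\mathcal A_L$ has a single integer parameter $L$. It tries all moves with parameters up to $L$ and selects among the results on held-out classes.

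1. Sort the classes by size and deal them in turn into $L+1$ batches. The only candidate of round $0$ is $P=0$.
2. In round $\tau=1,\dots,L$, go through all candidates $P$ of the previous round, both kinds of moves, all $j,b,\nu,s\le L$, and all $m\le n$. Whenever it is defined, compute $\hat M$ from the first $m$ examples of all classes in batch $\tau$ that have at least $m$ examples. The projection onto $s$ leading eigenvectors of $P+(\hat M+\hat M^\top)/2$ is a candidate of round $\tau$.
3. For every candidate of rank $s\ge1$, choose an orthonormal basis $V$ of its range and list the classifiers $f_V$ with $f\in\mathcal F_{L,s}$. Add the constant classifier $1/2$.
4. From the last batch, take one positive pair per class and one negative pair per disjoint couple of classes. Return the listed classifier with the smallest empirical error on these pairs.

For fixed $L$, this takes $(nd)^{O(L)}$ arithmetic operations and symmetric eigendecompositions. The output can be made symmetric by averaging over both orders of the pair, which changes neither error rate.

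**Theorem 8.** *Let $\Pi$ satisfy (2) and let $\varepsilon>0$. There are $C$ and $L$ such that the following holds for every $e$ with $\operatorname{EER}^*\le e<1/2$. If*

$$\Gamma_S\ge\log^Cn\quad\text{for all }S\in\mathcal S\text{ with }\operatorname{EER}(S)>e, \tag{10}$$

*then $\mathcal A_L$ returns a classifier with $\operatorname{err}\le e+\varepsilon$ with probability $1-o(1)$, uniformly in $U$ and the class sizes.*

*Proof.* Choose $L\ge r$ larger than the parameters of all moves in $\mathcal S$, and large enough for Lemma 2 with $\varepsilon/2$ and every nonzero $S\in\mathcal S$. Let $C_1\ge1$ be valid in Lemma 7 for all $S\in\mathcal S$ with $k(S)<\infty$, and take the exponent $2C_1+2$ in (10). Condition (10) for $S=\{0\}$ implies $n\to\infty$ and $N\ge\log^2n$ for large $d$.

We follow one sequence of candidates $P_\tau$, together with deterministic subspaces $S_\tau\in\mathcal S$. Put

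$$\delta_\tau:=\mathbb E\|P_\tau-UP_{S_\tau}U^\top\|.$$

We start with $S_0=\{0\}$ and $P_0=0$, so that $\delta_0=0$.

Suppose that $S=S_\tau$ has $\operatorname{EER}(S)>e$. Then $k(S)<\infty$ by Lemma 1(b). By Lemma 1(c), there is $m$ with $N(m)w_S(m)\ge\Gamma_S/(1+\log n)$. Batch $\tau+1$ contains $N'\ge\lfloor N(m)/(L+1)\rfloor$ classes of size at least $m$. So (10) gives $N'w_S(m)/\log^{2C_1}n\to\infty$.

Take the move provided by Lemma 7, let $S_{\tau+1}$ be its successor, and let $P_{\tau+1}$ be the resulting candidate of rank $\dim S_{\tau+1}$. Since $P_\tau$ is independent of batch $\tau+1$, Lemmas 5 and 7 give

$$\mathbb E\bigl\|P_\tau+\tfrac12(\hat M+\hat M^\top)-U(P_S+M^\circ)U^\top\bigr\|\le C\delta_\tau+o(1).$$

The matrix $U(P_S+M^\circ)U^\top$ is positive semidefinite with range $US_{\tau+1}$. Its smallest positive eigenvalue $\lambda$ does not depend on $d$. By the theorem of Davis and Kahan [1970], a symmetric perturbation of norm $t$ moves the projection onto its leading $\dim S_{\tau+1}$ eigenvectors by at most $Ct/\lambda$. Hence $\delta_{\tau+1}\le C\delta_\tau+o(1)$.

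The dimension grows in every step. After at most $r$ steps we therefore have $\operatorname{EER}(S_\tau)\le e$ and $\delta_\tau=o(1)$. By Markov's inequality and Lemma 2, the list in Step 3 contains a classifier with error at most $e+\varepsilon/2$ with probability $1-o(1)$.

The list has $O(n^L)$ members and is independent of the last batch. This batch contains at least $\lfloor\log^2n/(L+1)\rfloor$ classes. By Hoeffding's inequality, all empirical errors are within $\varepsilon/4$ of the true errors with probability $1-o(1)$. □

# 5 A Lower Bound for Polynomials of Low Degree

We now show that a small value of $\Gamma_S$ is an obstacle to improving on $\operatorname{EER}(S)$. If $k(S)=1$, then $\Gamma_S=\Gamma_{\mathrm{stat}}$ and Theorem 3(b) applies. So let $2\le k(S)<\infty$.

Write $s=\dim S$, identify $\mathbb R^d$ with $S\oplus\mathbb R^{d-s}$, and write examples as $x=(a,y)$. We compare two laws of the training set.

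- Under $\mathbb P$, the data follow our model. The map $U$ is the identity on $S$, and on $S^\perp$ it is a uniformly random linear isometry $W$ into $\mathbb R^{d-s}$. Thus $a=P_Sz$.
- Under $\mathbb Q$, the parts $a$ have the same joint law as under $\mathbb P$, but all parts $y$ are independent standard Gaussian noise.

A *polynomial of degree $D$* means a polynomial of total degree at most $D$ in the parts $y$. Its coefficients may be arbitrary square integrable functions of the parts $a$.

**Theorem 9.** *Let $2\le k:=k(S)<\infty$. There is a constant $C$ such that, if $D\ge1$ and $CD^{3k}\Gamma_S\le1$, every polynomial $f$ of degree $D$ satisfies*

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le CD^{3k}\,\Gamma_S\operatorname{Var}_{\mathbb Q}f.$$

*Proof.* Let $\alpha$ index the $n$ examples and let $\mathbf a$ be the list of their parts $a_\alpha$. Expand

$$f=\sum_{\mathbf j}\Bigl\langle f_{\mathbf j}(\mathbf a),\ \bigotimes_\alpha H_{j_\alpha}(y_\alpha)\Bigr\rangle.$$

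The sum runs over all $\mathbf j=(j_\alpha)$ with $t(\mathbf j):=\sum_\alpha j_\alpha\le D$, and $f_{\mathbf j}$ is symmetric in the indices that belong to each example. By (4), $\operatorname{Var}_{\mathbb Q}f\ge\sum_{\mathbf j\ne0}\mathbb E|f_{\mathbf j}|^2$. Put

$$c_{\mathbf j}:=\mathbb E\Bigl[\bigotimes_\alpha h_{j_\alpha}^S(z_\alpha)\Bigm|\mathbf a\Bigr].$$

Averaging over the noise by means of (5), and then over $W$, gives

$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{\mathbf j\ne0}\mathbb E\bigl\langle f_{\mathbf j},\,(\mathbb EW^{\otimes t(\mathbf j)})\,c_{\mathbf j}\bigr\rangle.$$

By the Cauchy–Schwarz inequality, it suffices to bound

$$\Delta:=\sum_{1\le t(\mathbf j)\le D}\|\mathbb EW^{\otimes t(\mathbf j)}\|^2\;\mathbb E|c_{\mathbf j}|^2.$$

Fix $\mathbf j$, write $t=t(\mathbf j)$, and let $W'$ be an independent copy of $W$. Each entry of $W^\top W'$ is the scalar product of two independent uniform unit vectors, and so has $L^t$ norm at most $C\sqrt{t/d}$. Therefore

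$$\|\mathbb EW^{\otimes t}\|^2=\|\mathbb E(W^\top W')^{\otimes t}\|\le\mathbb E\|W^\top W'\|^t\le(Ct/d)^{t/2}.$$

Next let the $g_\alpha$ be independent standard Gaussian vectors in $S^\perp$. By (3), Jensen's inequality, Hölder's inequality with exponents $t/j_\alpha$, and (2),

$$\mathbb E|c_{\mathbf j}|^2\le\mathbb E\prod_\alpha(|z_\alpha|+|g_\alpha|)^{2j_\alpha}\le\mathbb E(|z_1|+|g_1|)^{2t}\le(Ct)^t.$$

So each term of $\Delta$ is at most $\rho^t$, where $\rho:=C_2D^{3/2}/\sqrt d$ with a constant $C_2\ge1$.

We now determine which terms can be nonzero. The classes are independent, so $c_{\mathbf j}$ is a tensor product with one factor per class. Consider a class of size $m$, and call an example *active* if $j_\alpha>0$. If exactly one example is active, the factor vanishes unless $j_\alpha\ge\kappa_m(S)$. If several are active, condition also on the class $\theta$. The factor then becomes the product of the tensors $\mathbb E[h_{j_\alpha}^S(z_\alpha)\mid\theta,a_\alpha]$. Hence it vanishes unless every active example has $j_\alpha\ge k$. For $\rho<1$ it follows that

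$$1+\Delta\le\prod_{i=1}^N\Bigl(1+\frac{m_i\rho^{\kappa_{m_i}(S)}}{1-\rho}+\sum_{b\ge2}\frac1{b!}\Bigl(\frac{m_i\rho^k}{1-\rho}\Bigr)^b\Bigr). \tag{11}$$

Put $T:=C_2^{2k}D^{3k}$. By choosing the constant in the theorem large, we may assume $T\Gamma_S\le1/4$. Let $m$ be one of the class sizes and write $\kappa=\kappa_m(S)$. Then $w_S(m)<1$. Since $\kappa\ge k\ge2$, the maximum in (1) is at most $m/d$ whenever $m\le d$. Consequently,

$$w_S(m)=\max\{md^{-\kappa/2},\,m^2d^{-k}\}.$$

This gives $m^2\rho^{2k}\le Tw_S(m)\le1/4$, and in particular $\rho\le4^{-1/k}<1$. We also have $m\rho^\kappa\le Tw_S(m)$. For $\kappa\le2k$ this follows from the first entry of the maximum, and for $\kappa>2k$ it follows from $m\rho^\kappa\le m^2\rho^{2k}$. So the $i$-th factor in (11) is at most $1+CTw_S(m_i)$. We conclude that $\Delta\le\exp(CT\Gamma_S)-1\le C'T\Gamma_S$. □

The next statement turns a good classifier into a test.

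**Corollary 10.** *Let $\operatorname{EER}(S)>\operatorname{EER}^*$ and $\varepsilon>0$, and let $D\ge1$ satisfy*

$$D^{3k(S)}\bigl(\Gamma_S+d^{-1}\log d\bigr)\to0.$$

*Suppose that a learner attains $\operatorname{err}\le\operatorname{EER}(S)-\varepsilon$ with probability $1-o(1)$, uniformly in $U$. Then $k(S)\ge2$. Moreover, after $\lceil\log d\rceil$ classes of size two are added, the following two statements hold.*

*(a) One run of the learner and $O(\log d)$ evaluations of its classifier distinguish $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.*

*(b) Uniformly over all polynomials $f$ of degree $D$, we have $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le o(1)\operatorname{Var}_{\mathbb Q}f$.*

*Proof.* If $k(S)=1$, then $\Gamma_{\mathrm{stat}}\to0$, and the learner contradicts Theorem 3(b). Each added class has weight at most $2/d$, so (b) follows from Theorem 9.

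For (a), run the learner on the original classes and estimate both error rates on the added ones. Decide for $\mathbb P$ if both estimates are at most $\operatorname{EER}(S)-\varepsilon/2$. Under $\mathbb P$, this happens with probability $1-o(1)$ by Hoeffding's inequality. Under $\mathbb Q$, the parts $y$ of the added examples are independent noise. Every classifier then has an error rate of at least $\operatorname{EER}(S)$ on positive or on negative pairs, so we decide for $\mathbb P$ with probability $o(1)$. □

For any $c>0$, the corollary applies with $D=\lfloor\log^cd\rfloor$ as soon as $\Gamma_S\le(\log d)^{-3ck(S)-1}$. If $\Gamma_S$ is at most a negative power of $d$, then $D$ can be a positive power of $d$. Since $\mathcal S$ is finite, Theorem 8 and Corollary 10 locate the same threshold for polynomially large training sets, up to polylogarithmic factors.

**Remark 11.** *Low degree bounds do not exclude every efficient algorithm. For example, lattice methods overcome them in some noiseless models with exact algebraic structure [Zadik et al., 2022], and (2) allows populations with such structure. Below, the word "threshold" always refers to Theorem 8 and Corollary 10, with polylogarithmic factors ignored.*

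# 6 The Effect of the Class Sizes

We first consider a constant EPCR. Then we evaluate the weights for two populations that are modeled on examples of Brunner et al. [2011]. Finally, we determine which sequences $\kappa_m$ can occur.

## 6.1 Constant EPCR

Let all classes have $m$ examples, where $m$ is at most polynomial in $d$, and let $\operatorname{EER}^*\le e<1/2$. By (1), the threshold for the total number of examples is

$$n_e(m)=\max\Bigl\{m,\ d,\ \max_S\min\bigl\{d^{\kappa_m(S)/2},\,d^{k(S)}/m\bigr\}\Bigr\},$$

where $S$ runs through the members of $\mathcal S$ with $\operatorname{EER}(S)>e$. Let $k_e$ be the largest $k(S)$ among them.

**Corollary 12.** *For all $d,m\ge2$ we have $n_e(m)\ge\max\{d,d^{k_e/2}\}$, with equality up to a factor of two for $m=\lceil d^{k_e/2}\rceil$. Moreover,*

$$n_e(2)\le d^{k_e}\le n_e(m)^2.$$

*Proof.* The lower bound follows from $\kappa_m(S)\ge k(S)$ and $\max\{m,d^k/m\}\ge d^{k/2}$. The other claims follow from this bound and from $n_e(m)\le\max\{m,d,d^{k_e}/m\}$. □

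Thus a suitable EPCR gives a threshold of the same form as for labeled examples, and the smallest EPCR at most squares it.

## 6.2 Checker Boards and Shells

Let the classes be the uniform distributions on the unit squares of a checker board with at least two rows and two columns. Their means span $\mathbb R^2$. So for every $S\ne\mathbb R^2$ some class mean has a component in $S^\perp$, and $k(S)=1$. Hence $\Gamma_S=\Gamma_{\mathrm{stat}}$. For class sizes up to $d$, only the total number of examples matters.

Now let $z$ be standard Gaussian in $\mathbb R^r$, and let its class be its conditional law given $\lfloor|z|/h\rfloor$, for a fixed $h>0$. These concentric shells correspond to the relation in Remark 6 of Brunner et al. [2011]. Every class is invariant under orthogonal maps, and the mean of $|z|^2$ varies between the classes. Hence $k(S)=2$ for all $S\ne\mathbb R^r$. Since the mixture of the classes is standard Gaussian, $\kappa_m(\{0\})=\infty$. The smallest of the sums $\Gamma_S$ is therefore

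$$\Gamma_{\{0\}}=\sum_{i=1}^N\min\{1,m_i^2/d^2\}.$$

Here it is the number of positive pairs that matters. For a constant EPCR $m\le d$, the threshold is $d^2/m$ examples. It falls from order $d^2$ to order $d$ as $m$ grows, so the square in Corollary 12 is attained.

The shells also show that the average EPCR does not describe an inhomogeneous training set. Let $d$ be a square and $N=d^{3/2}$. If all classes have three examples, then $\Gamma_{\{0\}}=9/\sqrt d$, and Corollary 10 applies to any fixed improvement on guessing. If $\sqrt d$ classes have $d+2$ examples and all others have two, then $\Gamma_{\{0\}}\ge\sqrt d$, and Theorem 8 gives a nearly optimal classifier. The two training sets have the same number of classes and the same number of examples.

## 6.3 One More Example per Class

The inequalities of Lemma 1(a) are the only restrictions on the exponents when $k\ge2$. The construction hides parities in a class in such a way that a small set of examples reveals nothing about them, as in secret sharing.

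**Theorem 13.** *Let $k\ge2$, let $\kappa_2\ge\kappa_3\ge\dots\ge k$ be integers or $\infty$, and let $0<\delta<1/4$. There is a population on $\mathbb R^2$ whose mixture is standard Gaussian, and a line $S$, such that*

$$\operatorname{EER}^*\le\delta,\qquad\operatorname{EER}(S)\ge\tfrac12-\delta,\qquad k(S)=k,\qquad\kappa_m(S)=\kappa_m\quad(m\ge2).$$

*Every other proper subspace $\tilde S$ has $k(\tilde S)=1$.*

*Proof.* Put $\kappa_1:=\infty$. The set $B:=\{b\ge2:\kappa_b<\kappa_{b-1}\}$ is finite. Let $b_0:=\max(B\cup\{1\})$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For $i\le b_0$ define

$$\psi_i(a):=\operatorname{sgn}(a)\,\mathbf 1\{i-1<|a|\le i\}.$$

For $j\ge2$ choose $\omega_j:\mathbb R\to[-1,1]$ such that $\int t^l\omega_j\,d\gamma$ vanishes for $0\le l<j$ but not for $l=j$. One may take the $j$-th Legendre polynomial on $[-1,1]$, divide it by the Gaussian density, scale it, and extend it by zero.

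Fix an integer $Q\ge1/\delta$. By Lyapunov's convexity theorem, $\mathbb R$ can be partitioned into sets $A_1,\dots,A_Q$, each of which carries the share $1/Q$ of the $\gamma$-integrals of finitely many given integrable functions. We apply this to the functions $t^l$ and $t^l\omega_j$ with $0\le l\le k$ and $j\in\{k\}\cup\{\kappa_b:b\in B\}$.

A class is specified by independent uniform signs $\sigma_0,\dots,\sigma_{b_0}$ and an independent uniform index $c\in\{1,\dots,Q\}$. Put $\pi_b:=\sigma_1\cdots\sigma_b$ and $\eta:=\min\{\delta,1/(\#B+1)\}$. With respect to $\gamma\otimes\gamma$, the vector $z=(a,t)$ of this class has the density

$$\Bigl(1+\eta\sum_{i=1}^{b_0}\sigma_i\psi_i(a)\Bigr)\cdot Q\,\mathbf 1_{A_c}(t)\Bigl(1+\eta\sigma_0\omega_k(t)+\eta\sum_{b\in B}\pi_b\,\omega_{\kappa_b}(t)\Bigr).$$

Both factors are probability densities. Averaging over $c$ removes the factor $Q\mathbf 1_{A_c}$. Since every $b\in B$ is at least two, averaging over the signs then gives $1$. So the mixture is standard Gaussian.

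Let $S$ be the first coordinate axis. The classifier that checks whether both second coordinates lie in the same set $A_c$ has $\mathrm{FNMR}=0$ and $\mathrm{FMR}=1/Q$. Hence $\operatorname{EER}^*\le\delta$. The first coordinates of a positive pair have the density $1+\eta^2\sum_i\psi_i(a)\psi_i(a')$, and those of a negative pair have the density $1$. These densities differ by at most $\eta^2$, so $\operatorname{EER}(S)\ge1/2-\delta$.

Within a class, $a$ and $t$ are independent. By the choice of the partition, the factor $Q\mathbf 1_{A_c}$ does not affect the moments of $t$ up to order $k$. So the moments below order $k$ are Gaussian, and the moment of order $k$ is not Gaussian when all signs are positive. Thus $k(S)=k$. For the same signs, the class mean is a nonzero vector in $S$. This gives $k(\tilde S)=1$ for every subspace $\tilde S$ that does not contain $S$.

Finally, for $m$ examples of a random class, the density of $(a_1,\dots,a_m,t_1)$ has the form

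$$\Phi_0(a_1,\dots,a_m)+\eta\sum_{b\in B}\Phi_b(a_1,\dots,a_m)\,\omega_{\kappa_b}(t_1),$$

where, with $\pi_0:=1$,

$$\Phi_b:=\mathbb E_\sigma\Bigl[\pi_b\prod_{l=1}^m\Bigl(1+\eta\sum_{i=1}^{b_0}\sigma_i\psi_i(a_l)\Bigr)\Bigr].$$

The product has degree at most $m$ in the signs, so $\Phi_b=0$ for $b>m$. For $b\le m$ we have $|\Phi_b|=\eta^b$ on the set where $l-1<|a_l|\le l$ for $l\le b$ and $|a_l|>b_0$ for $l>b$. This set has positive measure. The numbers $\kappa_b$ with $b\in B$ are distinct. Hence the first non-Gaussian conditional moment of $t_1$ has order $\min\{\kappa_b:b\in B,\ b\le m\}=\kappa_m$. □

For instance, fix $m_0\ge3$ and take $\kappa_m=\infty$ for $m<m_0$ and $\kappa_m=k$ for $m\ge m_0$. With $m_0-1$ examples per class, the threshold for an error below $1/2-2\delta$ is $d^k$ classes, provided $\delta<1/6$. With $m_0$ examples per class, $d^{k/2}\log^Cd$ classes give an error of at most $2\delta$ in polynomial time. For $m_0=3$, a triple from one class therefore has the weight of about $d^{k/2}$ independent positive pairs.

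# 7 Final Remarks

In the hidden subspace model, the trade-off between classes and examples per class is described by the weight (1). For class sizes up to $d$ and apart from logarithmic factors, the information in a training set depends only on its number of examples. The threshold for efficient learning can depend on the number of examples, on the number of positive pairs, or on the number of examples in classes above a certain size. The two upper bounds and the lower bound of Theorem 3 are unconditional. The computational lower bound concerns polynomials of low degree.

Several questions remain open. We keep the population and the hidden dimension fixed, so our constants do not show how the required number of classes grows with the diversity of the population or with the desired accuracy. The noise covariance is known. We have also not analyzed pairwise SVMs themselves. Theorem 13 suggests that a training objective built from pairs alone can miss much of the value of larger classes, and it would be of interest to prove this for such machines.
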